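# Imprint: Transfer Between Disjoint, Unpaired Domains in Bounded Continuous Markov Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

A modality measured in one cohort is often needed in another cohort that shares neither variables nor subjects with it. A knowledge graph may say which variables interact across the cohorts, but no observation shows how strongly. We determine when these strengths can still be learned. Our model is a pairwise Markov field on $p$ continuous features of known bounded range, with bilinear interactions and unknown bounded node potentials. Call a node *distinguished* if it has at least two neighbors in the other domain and no other node has exactly the same ones. We prove that the signed cross-domain graph and the two marginals determine the joint law, for all parameter values, if and only if every cross edge has a distinguished endpoint. For such graphs, with degrees and parameters bounded and nonzero couplings bounded away from zero, $O(\log p)$ unpaired samples and $O(p^2\log p)$ time recover all couplings to any fixed accuracy. No girth or correlation-decay assumption is needed. When both endpoints of every cross edge are distinguished, we give conditions under which the knowledge graph may consist mostly of false edges. If couplings are weak, or the source graph has components of bounded size, $n$ samples per domain estimate the couplings and the regression of the missing modality with error $O(\sqrt{\log p/n})$. For the couplings, this is the minimax rate even with paired data.

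## 1 Introduction

Data sets describing one biological system often measure different parts of it in different subjects. One study records chromatin accessibility, for example, and another records gene expression. A common remedy is to link the two feature sets through a graph of known relations (Cao and Gao, 2022). It is unclear what such a procedure can recover, because two marginal distributions ordinarily leave their dependence undetermined.

GraphBridge (Anonymous, 2026) formalizes transfer of a missing modality through a noisy knowledge graph. It anchors both domains to graph nodes and learns a linear transport map in a shared spectral subspace. Its authors observe that this map contributes nothing when the domains occupy orthogonal subspaces, and they list an impossibility theorem for that case as open (their Appendix C and Remarks 5–6). Domains that measure disjoint sets of nodes are the basic example.

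We show that disjointness alone is no obstruction. In a Markov field with bounded continuous features, an unobserved target variable leaves an imprint on the joint law of its source neighbors. Local source densities have an analytic factor. Far outside the range of the data, the logarithm of this factor is close to a quadratic plus a piecewise linear function, whose creases encode the cross-domain couplings. Our method, **Imprint**, estimates the creases and uses the knowledge graph only to assign names and signs.

**Contributions.** First, for this model we characterize the cross-domain graphs that permit transfer at all parameter values (Theorem 4.1). Second, under uniform bounds on degrees and parameters, we recover the couplings on these graphs from logarithmically many unpaired samples, at any fixed coupling strength (Theorem 4.2). Third, with weak couplings or bounded source components, we attain the paired-data rate (Theorem 4.3). Fourth, we show that the source sample alone can be limited to a logarithmic rate, so the unpaired target sample is essential to the third result (Proposition 4.4).

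**Relation to Existing Work.** Graph quilting recovers a superset of the edges between Gaussian variables that are never observed together (Vinci et al., 2019). Recovery of hidden nodes in loopy models has relied on large girth and correlation decay (Anandkumar and Valluvan, 2013). Covariance alignment matches two shuffled copies of the same variables (Han et al., 2023). We recover the interactions between different variables that are never observed together, on graphs that may have many short cycles. Appendix A discusses further work and the origins of our tools.

## 2 Problem Setup

**Learning Setting.** The node set $V=S\sqcup T$ has $p\ge2$ elements. Features are scaled to $[-1,1]$ and follow

$$P(dx)\propto\exp\Big(\sum_{i<j}J_{ij}x_ix_j+\sum_i h_i(x_i)\Big)dx,\qquad x\in[-1,1]^V. \tag{1}$$

The symmetric couplings $J$, with zero diagonal, and the bounded measurable potentials $h_i$ are unknown. We observe $n$ independent copies of the source features $X_S$ and, independently, $n$ copies of the target features $X_T$. The missing modality is any set of source features. Transferring it means estimating

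$$m_a(y)=\mathbb E[X_a\mid X_T=y],\qquad a\in S.$$

Nodes are adjacent if their coupling is nonzero. The *cross graph* $\Gamma$ consists of the edges between $S$ and $T$, and $N(v)$ is the neighborhood of $v$ in $\Gamma$. Two nodes with the same nonempty $N(\cdot)$ are *twins*. A node is *distinguished* if $|N(v)|\ge2$ and it has no twin. We call $\Gamma$ *admissible* if every edge has a distinguished endpoint, and *strongly admissible* if every edge has two.

A *knowledge graph* $\mathcal G$ is a signed bipartite graph on $S,T$, with neighborhoods $N_{\mathcal G}(\cdot)$. It carries no weights and no information about edges within a domain.

**Challenges.** No cross-domain covariance is observed. Each marginal depends on arbitrarily many interacting hidden variables, whose potentials are infinite-dimensional nuisance parameters. The knowledge graph may omit edges, add edges, and report wrong signs.

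## 3 Method: Imprint

Algorithm 1 summarizes the method, and Appendix D defines each step.

> **Algorithm 1** Imprint
>
> **Input:** two unpaired samples, an optional knowledge graph, and an accuracy $\varepsilon$
>
> **Stage 1: Read each domain's imprint on the other**
> Estimate small marginals in each domain and extrapolate their analytic factors.
> Extract the within-domain couplings and the unlabeled coupling vectors of the other domain's nodes.
>
> **Stage 2: Name and orient**
> Assign the vectors to nodes and fix their signs.
>
> **Optional: Refine and transport**
> Fit a model with the recovered signed support to both samples, and return its regressions $\hat m_a$.

**Stage 1: Read the imprints.** The density of a source set $I$ contains the factor $\mathbb E\exp(\sum_{l\notin I}(J_l\cdot z)X_l)$, where $z$ is the value of $X_I$ and the expectation is in the model with $I$ deleted. For large $z$, its logarithm is approximately $\sum_l|J_l\cdot z|$, however the hidden variables depend on one another. Evaluating this expression at points with geometrically decreasing coordinates isolates individual couplings.

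**Stage 2: Name and orient.** The source sample reveals columns of the cross-coupling matrix up to order and sign. The target sample reveals rows in the same way. The knowledge graph, or a comparison of rows with columns, supplies the labels.

**Refinement.** Extrapolation alone converges slowly. Fitting both samples also constrains the distributions that Stage 1 treats as nuisance parameters, which gives the parametric rate under the conditions of Theorem 4.3.

## 4 Theoretical Analysis

We state the main results here. Supporting statements and all proofs appear in Appendices E and F.

**Theorem 4.1** (Exact criterion for transfer). *For every bipartite graph $\Gamma$ on $S,T$, the following are equivalent.*

1. *$\Gamma$ is admissible.*
2. *Any two models (1) with cross graph $\Gamma$, the same signs on $\Gamma$, and the same laws of $X_S$ and of $X_T$ have the same joint law.*
3. *Any two such models have the same regressions $m_a$, $a\in S$.*

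The theorem has no exceptional parameter set, and the within-domain graphs are arbitrary and unknown. There are only two obstructions: an isolated cross edge, and a cross edge whose endpoints both have twins.

**Assumptions.** Fix $\Delta\ge2$, $0<\alpha\le\lambda$ and $\kappa>0$. Let $\mathcal P$ be the class of models (1) of maximum degree at most $\Delta$ with

$$|J_{ij}|\in\{0\}\cup[\alpha,\infty),\qquad \sum_j|J_{ij}|\le\lambda,\qquad |h_i|\le\kappa.$$

Constants $C,c>0$ depend only on these parameters and, in Theorem 4.3, on $s$. We consider three kinds of knowledge.

- **(K1) Exact graph.** $\Gamma$ is admissible, and $\mathcal G$ is $\Gamma$ with the correct signs.
- **(K2) Noisy graph.** $\Gamma$ is strongly admissible. Each $b\in T$ with $N(b)\neq\emptyset$ is the unique maximizer of $b'\mapsto|N_{\mathcal G}(b')\cap N(b)|$. In each nontrivial component of $\Gamma$, more than half of the true edges listed in $\mathcal G$ have the correct sign.
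- **(K3) No graph.** $\Gamma$ is strongly admissible and, after isolated nodes are removed, has no nontrivial automorphism preserving its two sides.

**Theorem 4.2** (Learning at any coupling strength). *Let $P\in\mathcal P$, $0<\varepsilon\le c$, $0<\delta<1$ and $n\ge n_0(\varepsilon)\log(p/\delta)$, where*

$$n_0(\varepsilon)=\exp\big(C\varepsilon^{-1}\log^2(1/\varepsilon)\big).$$

*If every $X_i$ is uniform on $[-1,1]$, one may take $n_0(\varepsilon)=\varepsilon^{-C\log\log(1/\varepsilon)}$. With probability at least $1-\delta$, the following hold.*

*(a) From the source sample alone, Stage 1 recovers the signed support of $J$ within $S$, and its entries to within $\varepsilon$. It also recovers the family $\{N(b):b\in T,\ |N(b)|\ge2\}$ and attaches a vector to each member. For distinguished $b$, this vector is entrywise within $\varepsilon$ of $\pm(J_{ab})_{a\in N(b)}$. The same holds with $S$ and $T$ exchanged.*

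*(b) Under (K1) or (K2), Stage 2 returns $\hat J$ with the correct signed support and $\|\hat J-J\|_\infty\le\varepsilon$. Under (K3), it does so up to one common sign for the cross couplings in each component of $\Gamma$.*

*For fixed $\varepsilon$ and $\mathcal P$, the running time is $O(np^2)$, plus a polynomial-time isomorphism computation under (K3).*

Here $\|\cdot\|_\infty$ is the largest absolute entry. The bound $\lambda$ is arbitrary, so the field may have long-range order.

Condition (K2) allows almost every listed edge to be false. Suppose two target nodes share at most $\ell\ge1$ source neighbors, and $\mathcal G$ retains at least $k\ge2\ell$ true edges at each nonisolated target node. Let $\mathcal G$ list each non-edge independently with probability $q$. By a union bound, the maximizer condition fails with probability at most $C(p^2q^k+pq^{k-\ell})$. This vanishes for $q=o(p^{-2/k})$, which permits nearly $p^{2-2/k}$ false edges against $O(p)$ true ones.

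**Theorem 4.3** (Transfer at the paired-data rate). *Let $P\in\mathcal P$ satisfy (K1) or (K2), together with one of the following:*

- ***(W)** $\lambda\le1/3$;*
- ***(M)** every connected component of the graph induced on $S$ has at most $s$ nodes.*

*If $n\ge C\log(p/\delta)$, then with probability at least $1-\delta$ the refined estimator satisfies*

$$\|\hat J-J\|_\infty+\max_{a\in S}\sup_y|\hat m_a(y)-m_a(y)|\le C\sqrt{\frac{\log(p/\delta)}{n}}.$$

Condition (M) allows strong couplings and any bounded-degree graph on $T$. Taking $s=|S|$ also gives $\sqrt n$-consistency for every fixed model satisfying (K1).

**Proposition 4.4** (Lower bounds).

*(a) Suppose $\lambda>\alpha\Delta$, $p\ge C$ and $n\ge C\log p$. Fix a signed $\Gamma$ with degree at most $\Delta$ and at least $\sqrt p$ edges. For any estimator based on $n$ paired samples, some model in $\mathcal P$ with this cross graph and no other edges has $\|\hat J-J\|_\infty\ge c\sqrt{\log p/n}$ with probability at least $1/3$.*

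*(b) Let $S=\{a,a'\}$ and $T=\{b\}$, with the two positive edges $ab,a'b$, and take $(\Delta,\alpha,\lambda,\kappa)=(2,1/8,1/3,1)$. For large $n$, any estimator based on the source sample alone has, for some such model, error at least $c(\log\log n/\log n)^2$ with probability at least $1/3$.*

In the setting of (b), the source law identifies the couplings. Yet $n$ unpaired observations of the single target variable improve the rate from logarithmic to $n^{-1/2}$.

## 5 Conclusion

For bounded continuous fields with bilinear interactions, a local condition on the cross graph decides whether disjoint domains can always be bridged. Under that condition the data supply the interaction strengths, and the knowledge graph supplies only names and signs. It remains open whether the paired-data rate for the couplings holds uniformly over $\mathcal P$ without (W) or (M).

## References

A. Anandkumar and R. Valluvan. Learning loopy graphical models with latent variables: Efficient methods and guarantees. *Annals of Statistics*, 41(2), 2013.

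Anonymous. GraphBridge: Graph-mediated transfer under structural modality missingness. Submission to ICLR 2027, 2026.

F. Balabdaoui, M. Slawski, and J. Steffani. Identifiability in unlinked linear regression: Some results and open problems. arXiv:2507.14986, 2025.

G. Bresler, F. Koehler, A. Moitra, and E. Mossel. Learning restricted Boltzmann machines via influence maximization. arXiv:1805.10262, 2018.

Z.-J. Cao and G. Gao. Multi-omics single-cell data integration and regulatory inference with graph-linked embedding. *Nature Biotechnology*, 40, 2022.

M. A. Cueto, J. Morton, and B. Sturmfels. Geometry of the restricted Boltzmann machine. *Contemporary Mathematics*, 516, 2010.

L. Demanet and A. Townsend. Stable extrapolation of analytic functions. *Foundations of Computational Mathematics*, 19, 2019.

R. L. Dobrushin. Prescribing a system of random variables by conditional distributions. *Theory of Probability and Its Applications*, 15(3), 1970.

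J. Franklin and J. Lorenz. On the scaling of multidimensional matrices. *Linear Algebra and Its Applications*, 114–115, 1989.

Y. Han, P. Rigollet, and G. Stepaniants. Covariance alignment: From maximum likelihood estimation to Gromov–Wasserstein. arXiv:2311.13595, 2023.

J. Kiefer. On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm. *Pacific Journal of Mathematics*, 11(2), 1961.

B. Kivva, G. Rajendran, P. Ravikumar, and B. Aragam. Learning latent causal graphs via mixture oracles. arXiv:2106.15563, 2021.

E. M. Luks. Isomorphism of graphs of bounded valence can be tested in polynomial time. *Journal of Computer and System Sciences*, 25(1), 1982.

U. Naepels, P. Freulon, and V. M. Panaretos. Graphical modeling from marginal information via optimal transport. arXiv:2610.40070, 2026.

A. Shah, D. Shah, and G. W. Wornell. On learning continuous pairwise Markov random fields. arXiv:2010.15031, 2020.

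N. Sturma, C. Squires, M. Drton, and C. Uhler. Unpaired multi-domain causal representation learning. *NeurIPS*, 2023.

G. Vinci, G. Dasarathy, and G. I. Allen. Graph quilting: Graphical model selection from partially observed covariances. arXiv:1912.05573, 2019.

Z. Yang, Y. Ning, and H. Liu. On semiparametric exponential family graphical models. *Journal of Machine Learning Research*, 19(57), 2018.

## A Related Work

**Graphical models.** Model (1) is a bounded case of the semiparametric model of Yang et al. (2018). That work and Shah et al. (2020) observe all variables jointly. Bresler et al. (2018) learn the observed marginal of ferromagnetic models with hidden nodes. Kivva et al. (2021) recover discrete hidden variables through a mixture oracle, assuming no edges between observed variables. Their no-twins condition and their inclusion–exclusion over neighborhoods are the closest precedents for our read-out step.

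**Unpaired data.** Sturma et al. (2023) identify a joint law from unpaired domains in a linear model with shared non-Gaussian latent variables. Balabdaoui et al. (2025) study identifiability in unlinked regression and its relation to independent component analysis. Naepels et al. (2026) select a joint law from marginals and a graph by entropic optimal transport. Our joint law is also an entropic coupling, but its cost is unknown and is learned from the marginals.

**Tools.** Swapping coordinates between two observations to remove node potentials is the pairwise pseudo-likelihood device used by Yang et al. (2018). The piecewise linear limit resembles the tropical Boltzmann machine of Cueto et al. (2010). We also use polynomial extrapolation (see Demanet and Townsend, 2019), Dobrushin's (1970) comparison argument, the contraction behind Sinkhorn's algorithm (Franklin and Lorenz, 1989), and the classical methods of Watson's lemma, Richardson extrapolation and moment matching.

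## B Scope and Limitations

The proofs use bilinear interactions and the known endpoints of the feature range. The necessity part of Theorem 4.1 concerns worst-case parameters, so particular models on an inadmissible graph may still be identifiable. The constants are large, and Stage 1 contains a fixed table whose size depends on $\varepsilon$ and $\mathcal P$. We claim no running-time bound for the refinement and report no experiments.

## C Notation and Population Setup

Throughout, $|z|$ is the maximum norm, and a tilde marks objects belonging to a second model.

### C.1 Distances Between Marginals

For smooth $f$ on $[-1,1]^U$, let $\|f\|=\max_{W\subseteq U}\sup|\partial_Wf|$, where $\partial_W$ differentiates once in each coordinate of $W$. Define

$$d_U(P,\tilde P)=\sup_{\|f\|\le1}|\mathbb Ef(X_U)-\tilde{\mathbb E}f(X_U)|.$$

Integrating by parts once in each coordinate bounds $d_U$ by $3^{|U|}$ times the uniform distance between distribution functions. For an empirical distribution function in dimension $m$, that distance exceeds $t$ with probability at most $C_me^{-nt^2}$ (Kiefer, 1961).

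Put $k_0=(\Delta+1)^3$ and $k_1=k_0(s\Delta+1)$, with $s=1$ unless (M) is in use. Write $P_n$ for the empirical law in either domain. By a union bound, with probability at least $1-\delta$,

$$d_U(P,P_n)\le\tau:=C\sqrt{\log(p/\delta)/n}\quad\text{for all }U\text{ within one domain with }|U|\le k_1. \tag{2}$$

### C.2 Local Transforms

For a set $I$ of bounded size, let $\partial I$ be its outside neighbors in both domains, and let $P^{\setminus I}$ be the model with $I$ deleted. Write $J_l\cdot z=\sum_{i\in I}J_{li}z_i$ and

$$L_I(z)=\mathbb E^{\setminus I}\exp\Big(\sum_{l\in\partial I}(J_l\cdot z)X_l\Big).$$

This function is entire and satisfies $L_I(0)=1$ and $|L_I(z)|\le e^{C|z|}$. For real $z$, also $L_I(z)\ge e^{-C|z|}$. The density of $X_I$ is proportional to

$$\exp\Big(\sum_{i<j\in I}J_{ij}x_ix_j+\sum_{i\in I}h_i(x_i)\Big)L_I(x). \tag{3}$$

Let $q$ be the density of $X_{\partial I}$ under $P^{\setminus I}$. Conditioning on all other variables gives $c\le q\le C$. Let $\nu_l$ be the density of $X_l$ under $P$. Applying (3) to $\{l\}$ in $P$ and to $\partial I$ in $P^{\setminus I}$ gives

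$$q(y)\propto\chi(y)\prod_{l\in\partial I}\nu_l(y_l),\qquad
\chi(y)=\frac{\exp\big(\sum_{l<l'\in\partial I}J_{ll'}y_ly_{l'}\big)L^{\setminus I}_{\partial I}(y)}{\prod_{l\in\partial I}L_{\{l\}}(y_l)}, \tag{4}$$

where $L^{\setminus I}$ denotes the transform in $P^{\setminus I}$. Since $\frac12\int_{-1}^1e^{vy-|v|}dy\ge(1+2|v|)^{-1}$, for real $z$ we have

$$r(z):=\log L_I(z)-\sum_{l\in\partial I}|J_l\cdot z|\in[-C\log(2+|z|),\,0]. \tag{5}$$

### C.3 Probes

Let $I$ consist of a node $a$ and an ordered set $D=(d_1,\dots,d_m)$ of other nodes in the same domain, with $1\le m<\Delta$. Write $z=(u,t)$, where $u$ is the coordinate of $a$, and define

$$\Psi(u,t)=u\,J_a\cdot t+\log L_I(u,t)-\log L_I(u,0)-\log L_I(0,t).$$

With $\theta=\alpha/(2\lambda)$, the two *probes* are $z^\pm=(\pm\theta^{m+1},\theta,\theta^2,\dots,\theta^m)$. The *faces* of a probe $(u,t)$ are $(u,t)$, $(u,0)$ and $(0,t)$.

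Suppose $l$ has a neighbor in the support of a face $z$, and let $i$ be the neighbor with the largest $|z_i|$. The other terms of $J_l\cdot z$ have total size at most $\lambda\theta|z_i|=\alpha|z_i|/2$. Therefore

$$\operatorname{sgn}(J_l\cdot z)=\operatorname{sgn}(J_{li}z_i),\qquad |J_l\cdot z|\ge\alpha\theta^\Delta/2. \tag{6}$$

For $l$ adjacent to $D$, written $l\sim D$, let $\sigma_l(D)$ be the sign of the first nonzero $J_{ld_j}$. By (6), for $R>0$,

$$\Psi(Rz^\pm)=A^\pm R^2+B^\pm R+\big[r(Ru,Rt)-r(Ru,0)-r(0,Rt)\big], \tag{7}$$

where $(u,t)=z^\pm$ and the *probe coefficients* are

$$A^\pm=\pm\theta^{m+1}\sum_jJ_{ad_j}\theta^j,\qquad
B^\pm=\theta^{m+1}\sum_{l\in\partial I,\ l\sim D}\big(\pm\sigma_l(D)J_{al}-|J_{al}|\big). \tag{8}$$

## D Step-by-Step Algorithm Definition

Steps A–C form Stage 1. We describe them for $S$, and the algorithm also runs them for $T$.

### D.1 Step A: Local Extrapolation

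Fix a radius $R_*\ge2$ and put $\eta_*=R_*^{-C_1R_*}$, with $C_1$ from Lemma E.2(b). The test functions defining $d_I$ are uniformly bounded and Lipschitz. Hence finitely many of them approximate $d_I$ to any fixed accuracy, and every family of laws is totally bounded under $d_I$.

Fix a finite table that is $\eta_*/8$-dense among the marginals of size at most $\Delta$ of all models in $\mathcal P$, for all $p$. Each entry comes from such a model and stores the values of its $\Psi$ needed in Step B. For a given $I$, select an entry whose distance to the empirical marginal is minimal to within $\eta_*/8$. Call its function $\hat\Psi$.

### D.2 Step B: Probe Coefficients

In general, set $R=R_*/2$ and

$$\hat A^\pm=\frac{\hat\Psi(2Rz^\pm)-2\hat\Psi(Rz^\pm)}{2R^2},\qquad
\hat B^\pm=\frac{4\hat\Psi(Rz^\pm)-\hat\Psi(2Rz^\pm)}{2R}. \tag{9}$$

For uniform univariate marginals, fix a small constant $w_0$ and an integer $k\ge1$, and take $R_*=4k/w_0$. Interpolate

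$$w\mapsto w^2\big[\hat\Psi(2kz^\pm/w)-\hat\Psi(kz^\pm/w)\big] \tag{10}$$

by a polynomial at $k+3$ equally spaced points of $[w_0/2,w_0]$. Define $3k^2\hat A^\pm$ and $k\hat B^\pm$ to be its constant and linear coefficients.

### D.3 Step C: Read-Out

Taking $m=1$ in (8) gives $J_{ad}=A^+/\theta^3$. Threshold these estimates at $\alpha/2$ to obtain the signed support within $S$. After the terms with $l\in S$ are subtracted, the sum and difference of $B^+$ and $B^-$ give

$$e(a,D)=\sum_{b\in T,\ b\sim D}|J_{ab}|,\qquad o(a,D)=\sum_{b\in T,\ b\sim D}\sigma_b(D)J_{ab}.$$

Put $o(a,\emptyset)=0$. For $U\subseteq S$ with $2\le|U|\le\Delta$ and distinct $a,a'\in U$, compute

$$\omega^+(U;a,a)=\sum_{\emptyset\ne D\subseteq U\setminus\{a\}}(-1)^{|D|+1}e(a,D),$$

$$\omega^+(U;a,a')=\sum_{D\subseteq U\setminus\{a,a'\}}(-1)^{|D|}\big[o(a,(D,a'))-o(a,D)\big].$$

Each $D$ has a fixed order, and $(D,a')$ puts $a'$ last. Call $U$ *shared* if $\omega^+(U;a,a)>\alpha/2$. Test all pairs first, then only those larger sets whose pairs are all shared. Finally, for shared $U$ and any $a,a'\in U$, compute

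$$\omega(U;a,a')=\sum_{U'\supseteq U,\ U'\text{ shared}}(-1)^{|U'\setminus U|}\omega^+(U';a,a').$$

Output each $U$ with $\omega(U;a,a)>\alpha/2$, together with the vector $(\omega(U;a,a'))_{a\in U}$ for one fixed $a'\in U$.

### D.4 Step D: Names and Signs

Under (K1), take the magnitude of each cross coupling from the vector of a distinguished endpoint, and take its sign from $\mathcal G$.

Under (K2), assign each source-side set $U$ to the node $b$ maximizing $|N_{\mathcal G}(b)\cap U|$. Under (K3), name the sets through a side-preserving isomorphism between the incidence graphs of the two output families. In both cases, match each target-side vector to a source node by its support, and choose signs so that rows and columns agree on every edge. Under (K2), fix the remaining sign of each component by majority agreement with $\mathcal G$.

### D.5 Step E: Refinement and Transport

Run Steps A–D at a small constant accuracy. Return any $\hat P\in\mathcal P$ with the recovered signed support that satisfies the inequalities (2) in place of $P$. Its couplings and regressions are $\hat J$ and $\hat m_a$.

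## E Finite-Sample Results

**Lemma E.1** (Read-out). *With exact probe coefficients, the shared sets are the subsets of size at least two of the neighborhoods $N(b)$, and*

$$\omega(U;a,a')=\sum_{b\in T:\ N(b)=U}J_{ab}\operatorname{sgn}(J_{a'b}). \tag{11}$$

*Given the signed support, each $\omega$ and each within-domain coupling is a fixed linear combination of probe coefficients with total absolute weight at most $C$. If the coefficients have error at most $\varepsilon'\le c$, all threshold decisions are correct and all outputs have error at most $C\varepsilon'$.*

**Lemma E.2** (Continuation). *Consider marginals of two models in $\mathcal P$ on a common ordered set $I$ with $2\le|I|\le\Delta$. Let $\eta=d_I(P,\tilde P)$ and $\gamma=\max_{i,j\in I}|J_{ij}-\tilde J_{ij}|$, and let $R\ge2$.*

*(a) Suppose $\gamma\le\xi$ and $|L_I(z)-\tilde L_I(z)|\le\xi e^{C_0(1+|z|)}$ on $\mathbb C^I$. For every $\mu\ge R+\gamma R^2$,*

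$$\sup_{[-R,R]^I}|\Psi-\tilde\Psi|\le\xi e^{-\mu}+R^{C\mu}\eta,$$

*where $C$ also depends on $C_0$.*

*(b) There is a constant $C_1$ such that $\eta\le R^{-C_1R}$ implies $\sup_{[-R,R]^I}|\Psi-\tilde\Psi|\le e^{-R}$.*

**Lemma E.3** (Coefficient error). *Suppose (2) holds and $\tau\le\eta_*/8$. The estimates (9) have error at most $C(\log R_*)/R_*$. For uniform univariate marginals, the estimates from (10) have error at most $C2^{-k}$.*

For the last two statements, let $P,\tilde P\in\mathcal P$ have the same signed support. Define

$$\beta=\|J-\tilde J\|_\infty,\qquad \zeta=\max_{U\subseteq V,\ |U|\le k_0}d_U(P,\tilde P),\qquad \eta=\max_{\substack{U\subseteq S\text{ or }U\subseteq T\\|U|\le k_1}}d_U(P,\tilde P).$$

The data control $\eta$. The quantity $\zeta$ includes cross-domain marginals, which are never observed.

**Proposition E.4** (Unobserved marginals enter with an arbitrarily small weight). *If $\Gamma$ is admissible, then for every $R\ge2$,*

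$$\beta\le\frac CR(\beta+\zeta)+C_R\,\eta,$$

*where $C$ does not depend on $R$, and neither constant depends on $p$.*

**Lemma E.5** (Response bound). *Under (W) or (M),*

$$\zeta+\max_{a\in S}\sup_y|m_a(y)-\tilde m_a(y)|\le C(\beta+\eta).$$

## F Proofs of Main Results

### F.1 Proof of Lemma E.1

With $\operatorname{sgn}0=0$, the definition of $\sigma_b$ gives

$$o(a,(D,a'))-o(a,D)=\sum_{b:\ N(b)\cap D=\emptyset}J_{ab}\operatorname{sgn}(J_{a'b}).$$

For any set $W$,

$$\mathbf 1\{W\subseteq N(b)\}=\sum_{D\subseteq W}(-1)^{|D|}\mathbf 1\{N(b)\cap D=\emptyset\}.$$

If $W\neq\emptyset$, this also equals $\sum_{\emptyset\ne D\subseteq W}(-1)^{|D|+1}\mathbf 1\{N(b)\cap D\neq\emptyset\}$. Both definitions of $\omega^+$ therefore yield

$$\omega^+(U;a,a')=\sum_{b:\ N(b)\supseteq U}J_{ab}\operatorname{sgn}(J_{a'b}).$$

This identifies the shared sets, and Möbius inversion gives (11).

At most $\Delta2^\Delta$ shared sets contain a given node, so every sum has boundedly many terms. The subtracted within-domain terms are linear in $J$ once its signed support is fixed. Each thresholded quantity is either zero or at least $\alpha$ in absolute value. These facts prove the remaining claims. $\square$

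### F.2 Proof of Lemma E.2

**Part (a).** Take two copies $(u,t),(u',t')$ of the variables, and let a star denote exchange of $u$ and $u'$. Put

$$F=\exp\big(\tfrac12(u-u')J_a\cdot(t-t')\big)L_I(u,t)L_I(u',t').$$

By (3), two independent copies of $X_I$ have density $wF$, where $w=w^*\ge c$. The function $\mathcal E=F\tilde F^*-\tilde FF^*$ is entire and satisfies $\mathcal E^*=-\mathcal E$. The quadratic exponents of its two terms are $\pm\frac12(u-u')(J_a-\tilde J_a)\cdot(t-t')$. On the polydisc of radius $\varrho\ge1$, the hypotheses thus give

$$|\mathcal E|\le\xi e^{C(\varrho+\gamma\varrho^2)}. \tag{12}$$

By antisymmetry, the integrals over the cube satisfy

$$\int\mathcal E\tilde F^*\,wF=\frac12\int w\mathcal E^2,\qquad\int\mathcal E\tilde F^*\,\tilde w\tilde F=0.$$

These are expectations of one test function under the two product laws. Cauchy's estimate and (12) give $\|\mathcal E\tilde F^*\|\le C\xi$. Replacing one factor of the product law at a time, we obtain

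$$\|\mathcal E\|_2^2\le C\xi\eta, \tag{13}$$

where the norm uses the uniform probability measure on the cube.

The orthonormal Legendre polynomial of degree $j$ is at most $(4R)^j$ in absolute value on $[-R,R]$. By Cauchy–Schwarz, every polynomial $Q$ of total degree at most $k$ satisfies $|Q|\le(C_2R)^k\|Q\|_2$ on the box of radius $R$, for a constant $C_2\ge1$.

Set $\varrho=2C_2R$. By (12), $|\mathcal E|\le H:=\xi e^{C\mu}$ on that polydisc. The degree-$k$ Taylor polynomial of $\mathcal E$ has error at most $H\varrho^{-k}$ on the unit cube and $H2^{-k}$ on the box of radius $R$. On that box, consequently,

$$|\mathcal E|\le(C_2R)^k\|\mathcal E\|_2+2^{1-k}H.$$

At $u'=0$, $t'=0$, we have $\Psi-\tilde\Psi=\log(F\tilde F^*)-\log(\tilde FF^*)$, and both arguments are at least $e^{-C\mu}$. Take $k$ to be a sufficiently large constant multiple of $\mu$, rounded up. Then (13) gives

$$|\Psi-\tilde\Psi|\le\tfrac12\xi e^{-\mu}+R^{C\mu}\sqrt{\xi\eta}.$$

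The arithmetic–geometric mean inequality proves (a).

**Part (b).** The hypotheses of (a) always hold with $\xi=2+2\lambda$ and $C_0=\lambda\Delta$. It therefore suffices to show $\gamma\le K/R$ for a constant $K$. Part (a), with $\mu$ a large constant multiple of $R$, then proves (b) for large $C_1$.

Choose $a,d\in I$ attaining $\gamma$, and use $a$ as the first coordinate. With $e_d$ the unit vector of $d$, we have $\Psi(\varrho,\varrho e_d)=\varrho^2J_{ad}+O(\varrho)$. Part (a) gives, for $\varrho\ge2$,

$$\gamma\varrho^2\le C_3\varrho+\varrho^{C(\varrho+\gamma\varrho^2)}\eta.$$

Let $K=C_3+1+4\lambda$. If $\gamma>K/R$, then $\varrho=K/\gamma$ lies in $[2,R]$. For large $C_1$ the last term is at most 1. This yields $K\varrho\le C_3\varrho+1$, a contradiction. $\square$

### F.3 Proof of Lemma E.3

The selected table entry is within $\eta_*/2$ of the true marginal. By Lemma E.2(b), $|\hat\Psi-\Psi|\le e^{-R_*}$ up to radius $R_*$. Together with (5) and (7), this proves the first claim.

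Now suppose the univariate marginals are uniform, so $q\propto\chi$ by (4). Each $L_{\{l\}}$ is at least $e^{-\lambda}$ on $[-1,1]$ and has bounded derivative nearby. Hence $q$ extends holomorphically, with bound $C$, to a complex $c$-neighborhood of the cube.

Fix a face $z$. Put $v_l=J_l\cdot z$ and $\Lambda=\{l:v_l\ne0\}$. If $\Lambda$ is empty, then $r(Rz)=0$. Otherwise let $q_\Lambda$ be the density under $q$ of the variables $x_l=1-\operatorname{sgn}(v_l)y_l$, $l\in\Lambda$, extended by zero to the positive orthant. Then

$$e^{r(Rz)}=\int_{[0,\infty)^\Lambda}e^{-R\sum_l|v_l|x_l}q_\Lambda(x)\,dx,$$

and $c\le|v_l|\le C$ by (6).

The degree-$k$ Taylor polynomial of $q_\Lambda$ at zero has error at most $(C|x|)^{k+1}$ on the whole orthant. Near zero this is Cauchy's estimate. Elsewhere, the density and the polynomial separately satisfy a bound of that form. Integrating term by term gives

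$$R^{|\Lambda|}e^{r(Rz)}=\sum_{j=0}^ka_jR^{-j}+O\big((Ck/R)^{k+1}\big),$$

with $c\le a_0\le C$ and $|a_j|\le(Cj)^j$ for $j\ge1$.

As a polynomial in $w=k/R$, the sum has $j$th coefficient at most $C^j$ in absolute value for $j\ge1$. Its logarithm is therefore bounded and holomorphic on a disc $|w|\le c$, uniformly in $k$. For real $0<w\le c$, after decreasing $c$,

$$r(Rz)=-|\Lambda|\log R+Q(w)+O\big((Cw)^{k+1}\big),\qquad\deg Q\le k.$$

By (7), the function (10) with $\Psi$ in place of $\hat\Psi$ equals

$$3k^2A^\pm+kB^\pm w+w^2Q_1(w)+O\big((Cw)^{k+1}\big),\qquad\deg Q_1\le k,$$

because the logarithmic terms contribute only a constant to $Q_1$.

Put $k'=k+2$. On the disc $|w|\le w_0$, the absolute values of the Lagrange basis polynomials sum to at most

$$\sum_{i=0}^{k'}\frac{(4k')^{k'}}{i!\,(k'-i)!}\le(8e)^{k'}.$$

By Cauchy's estimate, the constant and linear coefficients have error at most $Cw_0^{-1}(8e)^{k'}[(Cw_0)^{k+1}+e^{-4k/w_0}]$. This is $O(2^{-k})$ for a sufficiently small fixed $w_0$. $\square$

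### F.4 Proof of Proposition E.4

**Step 1: Compare the transforms.** Let $U,I$ be disjoint with $|U\cup I|\le\Delta^2+\Delta$, allowing $I=\emptyset$. Let $H$ be the sum of the pair terms of (1) that touch $U\cup I$. Reweighting by $e^{-H}$ disconnects these nodes, so

$$L_U^{\setminus I}(z)=\frac{\mathbb E\exp\big(\sum_{l\notin U\cup I}(J_l\cdot z)X_l-H\big)}{\mathbb Ee^{-H}}.$$

The integrands depend on at most $k_0$ coordinates. They and their derivatives in $J$ have norm $\|\cdot\|$ at most $e^{C(1+|z|)}$, and the denominator is at least $c$. Thus

$$|L_U^{\setminus I}(z)-\tilde L_U^{\setminus I}(z)|\le(\beta+\zeta)e^{C(1+|z|)}. \tag{14}$$

Lemma E.2(a), with $\xi=\beta+\zeta$, now gives

$$|\Psi-\tilde\Psi|\le\beta+\zeta+C_R\eta\quad\text{up to radius }2R. \tag{15}$$

**Step 2: Compare the remainders.** We claim that for every face $z$,

$$|r(Rz)-\tilde r(Rz)|\le C(\beta+\zeta)+C_R\eta, \tag{16}$$

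with $C$ independent of $R$. Put $v_l=RJ_l\cdot z$. By (4),

$$r(Rz)=\log\frac{\int\exp\big(\sum_l(v_ly_l-|v_l|)\big)\chi(y)\prod_l\nu_l(y_l)\,dy}{\int\chi(y)\prod_l\nu_l(y_l)\,dy}.$$

We change its three ingredients in turn.

- Move $v$ to $\tilde v$ along a segment. By (6), each coordinate either stays zero or keeps its sign and has size at least $cR$. The derivative in such a coordinate is the tilted mean of $y_l-\operatorname{sgn}v_l$. Since $c\le q\le C$, the tilted density is at most $C$ times a product of truncated exponential densities. The derivative is therefore $O(1/R)$. As $|v-\tilde v|\le CR\beta$, the total change is at most $C\beta$.
- Replace $\chi$ by $\tilde\chi$. By (14), $|\log\chi-\log\tilde\chi|\le C(\beta+\zeta)$ on the cube. Each integral changes by a factor of at most $e^{C(\beta+\zeta)}$, whatever the value of $R$.
- Replace each $\nu_l$ by $\tilde\nu_l$. Every singleton lies within one domain, so each integral changes by at most $CR\eta$. Both integrals are at least $e^{-CR}$, so the logarithm changes by at most $C_R\eta$.

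This proves (16).

**Step 3: Read out the couplings.** Apply (15) and (16) in (7), at scales $R$ and $2R$. The combinations (9) show that corresponding probe coefficients differ by at most $C(\beta+\zeta)/R+C_R\eta$. If $b$ is a distinguished endpoint of a cross edge $ab$, then $|J_{ab}|=\omega(N(b);a,a)$. The signs agree and $\Gamma$ is admissible, so Lemma E.1 extends the bound to every coupling. $\square$

### F.5 Proof of Lemma E.5

**Case (W).** Let $\Phi_i=\log L_{\{i\}}$ and $g=\max_i\sup_{[-1,1]}|\Phi_i-\tilde\Phi_i|$. By (3), the conditional density of $X_i$ given the other variables is proportional to

$$\nu_i(x)\exp(x\phi_i-\Phi_i(x)),\qquad\phi_i=\sum_jJ_{ij}x_j.$$

Along an exponential tilt, the derivative of an expectation is a covariance. A 1-Lipschitz function on $[-1,1]$ has standard deviation at most 1. Changing $\phi_i$, $\Phi_i$ and $\nu_i$ in turn therefore bounds the 1-Wasserstein distance between the two conditional laws by

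$$\sum_j|J_{ij}||x_j-\tilde x_j|+b,\qquad b=g+\Delta\beta+C\eta.$$

Choose a coupling of the models that minimizes $\sum_i\mathbb E|X_i-\tilde X_i|$. Resampling coordinate $i$ by the quantile coupling preserves both laws and cannot lower this sum. Hence $\mathbb E|X_i-\tilde X_i|\le\sum_j|J_{ij}|\,\mathbb E|X_j-\tilde X_j|+b$, and

$$\max_i\mathbb E|X_i-\tilde X_i|\le b/(1-\lambda). \tag{17}$$

The same argument applies after deleting a node from both models, or after conditioning both on $X_T=y$.

Use (17) with node $i$ deleted. Since $L_{\{i\}}(x)=\mathbb E^{\setminus i}e^{x\phi_i}$ and $|x\phi_i|\le\lambda$,

$$g\le e^{2\lambda}\Big(\frac{\lambda b}{1-\lambda}+\Delta\beta\Big).$$

For $\lambda\le1/3$, the coefficient of $b$ is at most $e^{2/3}/2<0.98$. Thus $b\le C(\beta+\eta)$. Applying (17) to the full and conditional models bounds $\zeta$ and the regressions.

**Case (M).** Let $K$ be a source component, $N$ its set of target neighbors, and $M=J_{KN}$. Write $\nu_K,\nu_N$ for the two marginal laws. The law of $(X_K,X_N)$ has the form $e^{x^\top My-f(x)-g(y)}\nu_K(dx)\nu_N(dy)$, where

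$$f(x)=\log\int e^{x^\top My-g(y)}\nu_N(dy),\qquad g(y)=\log\int e^{x^\top My-f(x)}\nu_K(dx). \tag{18}$$

Normalize $f(0)=0$. By (18), $f$, $g$ and their derivatives of any fixed order are bounded by $C$.

Each map in (18) contracts the oscillation $\operatorname{osc}=\sup-\inf$ by the factor $1-e^{-4s\lambda}$. To see this, fix any bounded $g$ and consider the probability measures proportional to $e^{x^\top My-g(y)}\nu_N(dy)$. For two values $x,x'$, their density ratio is at least $e^{-4s\lambda}$, so their total variation distance is at most $1-e^{-4s\lambda}$. The derivative of $f(x)-f(x')$ in a direction $\dot g$ is a difference of expectations of $\dot g$ under these measures. This proves the contraction, and the other map is symmetric.

With $\tilde g$ fixed, replacing $(M,\nu_N)$ by $(\tilde M,\tilde\nu_N)$ changes the first map by at most $C(\beta+\eta)$. Therefore

$$\operatorname{osc}(f-\tilde f)\le(1-e^{-4s\lambda})\operatorname{osc}(g-\tilde g)+C(\beta+\eta),$$

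and the same holds with $f$ and $g$ exchanged. Both oscillations are thus $O(\beta+\eta)$.

The law of $X_K$ given $X_T=y$ is proportional to $e^{x^\top My_N-f(x)}\nu_K(dx)$. The two conditional laws are consequently within $C(\beta+\eta)$ in $d_K$, uniformly in $y$. This bounds the regressions.

Finally, let $\|\varphi\|\le1$, with $\varphi$ depending on at most $k_0$ coordinates. Source components are independent given $X_T$. Replacing their conditional laws one at a time changes $\mathbb E[\varphi\mid X_T]$ by at most $C(\beta+\eta)$. This conditional expectation depends on at most $k_1$ target coordinates and has norm at most $C$. Replacing the target law costs a further $C\eta$, which bounds $\zeta$. $\square$

### F.6 Proof of Theorem 4.1

For two models with the same laws of $X_S$ and $X_T$, all within-domain terms cancel from the symmetrized divergence:

$$\mathrm{KL}(P\|\tilde P)+\mathrm{KL}(\tilde P\|P)=\sum_{a\in S,\,b\in T}(J_{ab}-\tilde J_{ab})\big(\mathbb EX_aX_b-\tilde{\mathbb E}X_aX_b\big). \tag{19}$$

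Equal regressions make the right side vanish. Hence statements 2 and 3 are equivalent.

**Sufficiency.** Any two fixed models belong to a common class $\mathcal P$. Equal marginals and Lemma E.2(b) give $\Psi=\tilde\Psi$ everywhere. By (5) and (7), the probe coefficients agree. For admissible $\Gamma$, Lemma E.1 gives $|J_{ab}|=|\tilde J_{ab}|$ on every cross edge. The signs agree by assumption, so (19) gives $P=\tilde P$.

**Necessity.** Let $ab$ have no distinguished endpoint, and set all within-domain couplings to zero.

Suppose one endpoint, say $a$, has only one cross neighbor. Then $b$ has no twin, since a twin would be a second neighbor of $a$. Thus $|N(b)|=1$ and the edge is isolated. For any value of $J_{ab}$, the contraction in (18) has a bounded fixed point with both marginals uniform. Taking $J_{ab}=1$ and $\tilde J_{ab}=2$, with the rest of the model unchanged, gives different joint laws with the same domain marginals.

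Otherwise $a$ has a twin $a'$ and $b$ has a twin $b'$. Take all $h_i=0$, set $J_{ab}=J_{a'b'}=2$, and give every other edge of $\Gamma$ coupling 1. Let $\tilde P$ be obtained by exchanging $X_b$ and $X_{b'}$. This preserves $\Gamma$, its signs and the source marginal. Exchanging $X_a$ and $X_{a'}$ produces the same $\tilde P$, so the target marginal is also preserved. But $\tilde J_{ab}=1$, so the joint laws differ. $\square$

### F.7 Proof of Theorem 4.2

Work on the event (2). In general, take $R_*=C\varepsilon^{-1}\log(1/\varepsilon)$. For uniform marginals, take $k=\lceil C\log(1/\varepsilon)\rceil$, so that $R_*=O(\log(1/\varepsilon))$. In each case the stated sample size ensures $\tau\le\eta_*/8$. Lemmas E.3 and E.1 prove (a), and (b) follows immediately under (K1).

Suppose $\Gamma$ is strongly admissible. Each output family then describes all of $\Gamma$, apart from isolated nodes, with the other side unlabeled. Under (K2), the maximizer rule restores the target labels. Under (K3), the two descriptions have a unique side-preserving isomorphism, which restores the labels. Such an isomorphism can be found in polynomial time for bounded-degree graphs (Luks, 1982). Since there are no twins, the row supports then identify the source nodes.

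The recovered columns approximate $s_bJ_{\cdot b}$ and the rows approximate $s_aJ_{a\cdot}$, for unknown signs $s_v$. As $\varepsilon<\alpha/2$, comparing them gives $s_as_b$ exactly on every edge. This determines the signs up to one flip per component. Under (K2), the majority vote selects the correct flip.

Step C examines $O(p^2)$ pairs and $O(p)$ larger sets. Each requires $O(n)$ operations for the fixed table. Naming and voting take $O(p^2)$ operations. $\square$

### F.8 Proof of Theorem 4.3

On the event (2), Steps A–D recover the signed support, and $P$ is feasible in Step E. The returned model therefore satisfies $\eta\le2\tau$ relative to $P$. Conditions (W) and (M) depend only on $\lambda$ and the support, so Lemma E.5 applies. Substituting it into Proposition E.4 gives

$$\beta\le\frac CR(\beta+\eta)+C_R\eta.$$

Fix $R\ge\max\{2,2C\}$. Then $\beta\le C\eta\le C\tau$, and Lemma E.5 gives the same bound for the regressions. $\square$

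### F.9 Proof of Proposition 4.4

**Part (a).** Take $h=0$ and give every edge of $\Gamma$ magnitude $\alpha$. For each edge, form an alternative by increasing its magnitude by $t=c\sqrt{\log p/n}$. For $n\ge C\log p$, these models lie in $\mathcal P$.

The second derivative of the log-partition function in one coupling is a variance at most 1. Each alternative therefore has divergence at most $nt^2/2$ from the base model over $n$ paired samples. There are at least $\sqrt p$ alternatives, at pairwise distance $t$. Fano's inequality proves the claim for small $c$.

**Part (b).** Take $h_a=h_{a'}=0$ and $J_{ab}=J_{a'b}=j$, and let $q\propto e^{h_b}$ be a probability density. The source density is proportional to $\int e^{j(x+x')y}q(y)\,dy$.

Put $t=1/(4(k+1)^2)$. In the first model, let $j=(1-t)/6$ and $q=1/2$. In the second, let $j=1/6$, and let $q$ be the $L^2[-1,1]$ projection of the uniform density on $[-1+t,1-t]$ onto polynomials of degree at most $k$.

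The two uniform densities differ by $2t$ in $L^1$, and the Legendre projection kernel is bounded by $(k+1)^2/2$. Thus $|q-1/2|\le1/4$ and $\int q=1$. With $h_b=\log(2q)$, both models belong to the stated class.

For $Y\sim q$, the variable $jY$ has the same first $k$ moments in both models. Expanding the exponential bounds the total variation distance between the source laws by $C/k!$. Take $k=\lceil 2\log n/\log\log n\rceil$. The total variation distance between the two source samples then tends to zero, while the couplings differ by $t/6$. The two-point testing bound completes the proof. $\square$

## G Remarks

*Remark 1* (Arbitrary continuous marginals). Suppose the observed features are unknown, strictly increasing continuous transformations of a field in $\mathcal P$ with uniform univariate marginals. By the one-dimensional case of Kiefer's bound, rescaled empirical ranks recover all underlying observations to within $O(\tau)$. The test functions are Lipschitz, so (2) survives rank normalization. The coupling guarantees therefore hold for this copula model, even if the observed features are unbounded.

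*Remark 2* (Population shift). Stage 1 treats the samples separately, and its probe coefficients depend only on $J$. Theorem 4.2 remains valid when the two populations share $J$ but have different node potentials.

*Remark 3* (What the graph must supply). The restrictions under (K3) cannot be removed in general. Take zero potentials and no within-domain edges. Negating all couplings in one component preserves both marginals. If all couplings are equal and a twin-free $\Gamma$ without isolated nodes has a nontrivial side-preserving automorphism, applying it to the target alone changes $\Gamma$ and again preserves both marginals.

*Remark 4* (Other feature types). Theorem 4.1 fails for Gaussian fields and for zero-field Ising models. On the admissible path $a$–$b$–$a'$ with $T=\{b\}$, their marginals reveal only the product of the two edge correlations.
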